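\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ind}{\mathbf{1}}

\title{On prediction rules and the Bernstein--von Mises theorem in total variation for arbitrary priors on a countable space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: Consider i.i.d.\ observations with law $P_0$ on a countable space, and any prior whose posterior is defined. We bound the posterior risk in total variation by a universal constant times the sum of the risk of the posterior mean and the usual rate of the empirical measure. Under the Durst--Dudley--Borisov condition $\sum_y\sqrt{P_0(\{y\})}<\infty$, we prove that the Bernstein--von Mises theorem holds in total variation, in probability, if and only if the posterior mean is within $o_\PP(n^{-1/2})$ of the empirical measure. The condition on $P_0$ is sharp: it holds exactly when this property of the mean forces the posterior to merge, at scale $n^{-1/2}$, with that of the Dirichlet process.

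\section{Introduction}
Let $\X$ be a countable set. We identify finite signed measures on $\X$ with elements of $\ell^1=\ell^1(\X)$, and write
\[
\|x\|_I:=\sum_{y\in I}|x_y|\quad (I\subset\X),\qquad \|x\|:=\|x\|_\X .
\]
For probability measures, $\|P-Q\|$ is twice the total variation distance. Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P_0=(\pi_y)_{y\in\X}$, and let $P_n$ be the empirical measure. By the Durst--Dudley--Borisov theorem \cite[Chapter 7]{Du}, $\sqrt n(P_n-P_0)$ converges weakly in $\ell^1$ to the Brownian bridge $\G$ if and only if
\begin{equation}\tag{DDB}\label{DDB}
\sum_{y\in\X}\sqrt{\pi_y}<\infty .
\end{equation}
Now put a prior $\Pi$ on the unknown law $P=(p_y)_{y\in\X}$, and denote the posterior by $\Pi_n$. Its mean $\hat P_n=(\hat p_y)_{y\in\X}$ is the Bayesian's conditional law of $X_{n+1}$. The sequence $(\hat P_n)$ is called the \emph{prediction rule}.

Varron \cite{Va} obtained a Bayesian counterpart of the Durst--Dudley--Borisov theorem. For a Dirichlet process prior, when $P_0$ and the base measure both satisfy \eqref{DDB}, he showed that the posterior law of $\sqrt n(P-P_n)$ converges almost surely to that of $\G$, for the total variation norm. His proof applies a bracketing Donsker theorem to the stick-breaking series of the posterior. Other Bernstein--von Mises theorems for discrete priors also start from an explicit description of the posterior; see \cite[Chapter 12]{GV} and \cite{FV}. The more general results of \cite{BG,CN,CR,Rosa} give sufficient conditions, which involve concentration of the posterior and regularity of the prior. Some restriction is unavoidable: Freedman \cite{F63,F65} showed that on an infinite countable space even consistency fails for topologically most pairs $(\Pi,P_0)$.

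This leaves the question: \emph{which priors satisfy the Bernstein--von Mises theorem in total variation?} Under \eqref{DDB}, and for convergence in probability, our answer is: \emph{exactly those that predict like the empirical measure}, in the sense that
\begin{equation}\tag{E}\label{E}
\sqrt n\,\|\hat P_n-P_n\|\to0\quad\text{in probability.}
\end{equation}
Condition \eqref{E} involves first moments only. It nevertheless determines the covariance of the posterior, its Gaussian shape and its tightness in $\ell^1$. We assume nothing about the prior except that its posterior is defined. The necessity of \eqref{E} also needs a proof, since weak convergence does not control means.

We prove three companion results. For every $P_0$, the posterior and its mean converge at the same rate, as long as that rate is regular and no faster than the rate of $P_n$. Under \eqref{DDB}, two posteriors merge at scale $n^{-1/2}$ if and only if their means do, provided that one of the two rescaled means is tight on the support of $P_0$. Finally, when \eqref{DDB} fails, some prior satisfies \eqref{E} although its posterior does not merge at that scale with the Dirichlet posterior.

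The starting point is old. One more observation equal to $y$ multiplies the posterior by $p_y$, so posterior moments are products of predictive probabilities, as in Robbins' formula \cite{Rob}. Related identities show that exactly linear posterior means characterize conjugate priors \cite{DY}, and they link posterior covariances to the sensitivity of the mean \cite{Ef}. See \cite{BDLP} for medians and for references to stability results under Gaussian and Poisson noise. Combined with contiguity, these identities handle finitely many coordinates of $P$. The main difficulty is to control all coordinates together, knowing the prediction rule only on an arbitrary event of large probability. We do this by exchanging observations between two symbols. This reduces the problem to two inequalities for one-parameter exponential families, Lemmas \ref{L2} and \ref{L3}, whose constants do not depend on the prior.

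We fix the framework in \S\ref{frame} and state the results in \S\ref{results}. In \S\ref{appl} we apply them to priors satisfying a one-sided regularity condition, including Pitman--Yor processes with a discrete base measure, and to Gibbs-type priors. Proofs are in \S\ref{proofs}, with two calculations left to the Appendix.

\section{The mathematical framework}\label{frame}
The symbols $\PP$ and $\E$ refer to sampling from $P_0$. We write $\mu(f)$ or $\mu f$ for $\int f\,d\mu$. The letter $C$ denotes universal constants that may change from line to line.

\subsection{Priors and posteriors}
Let $S:=\{y:\pi_y>0\}$. A \emph{count vector} is a finitely supported map $\bk:S\to\mathbb N$, and $e_y$ is the count vector of the single observation $y$. The count vector of $X_1,\ldots,X_n$ is written $N^n$, or simply $N$.

By a \emph{prior} we mean a Borel probability measure $\Pi$ on the set of laws on $\X$ such that $\Pi(\prod_yp_y^{k_y})>0$ for every count vector $\bk$. This only says that Bayes' formula applies to every sample that can occur. Let $\Pi_\bk$ be the probability measure proportional to $\prod_yp_y^{k_y}\,\Pi(dP)$, and put $\hat p_y(\bk):=\Pi_\bk(p_y)$. Thus $\Pi_n=\Pi_{N}$ and $\hat p_y=\hat p_y(N)$. We use only the following property of the family $(\Pi_\bk)$:
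\begin{equation}\label{U}
k_y\ge1\quad\Longrightarrow\quad \Pi_\bk(p_y>0)=1\ \text{ and }\ \Pi_{\bk+e_y}(dP)=\frac{p_y}{\hat p_y(\bk)}\,\Pi_\bk(dP).
\end{equation}
Objects attached to a second prior $\Pi'$ carry a prime.

\subsection{Species sampling priors}\label{species}
Property \eqref{U} also holds in a common undominated situation. Let $P=\sum_i\beta_i\delta_{Y_i}$ on a Polish space, where the $Y_i$ are i.i.d.\ with an atomless law and independent of the weights $\beta_i\ge0$, which sum to one. Let $P_0$ be discrete, with set of atoms $S$. Form $\X$ from $S$ and one more point, which stands for the complement of $S$. This does not change distances to $P_0$ or to $P_n$.

Given distinct values $y_1,\ldots,y_K$ with multiplicities $k_1,\ldots,k_K$, the standard version of the posterior \cite{Pi} gives no mass to the other points of $S$. It gives to $(p_{y_1},\ldots,p_{y_K})$ the law proportional to the prior expectation of
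\[
\sum_{i_1,\ldots,i_K\text{ distinct}}\beta_{i_1}^{k_1}\cdots\beta_{i_K}^{k_K}\;\delta_{(\beta_{i_1},\ldots,\beta_{i_K})}.
\]
If these measures are nonzero for all count vectors, then \eqref{U} holds. Our results therefore cover such priors as well.

\subsection{Rates and distances}
For $y\in S$ and $I\subset\X$, put
\[
d_y:=1\wedge(n\pi_y)^{-1/2},\qquad \Lambda_n(I):=\sum_{y\in I\cap S}\pi_yd_y,\qquad \Lambda_n:=\Lambda_n(\X).
\]
We have $\E\|P_n-P_0\|_I\le2\Lambda_n(I)$ and $\sqrt n\Lambda_n(I)\le\sum_{y\in I}\sqrt{\pi_y}$. Unless $P_0$ is a point mass, $\Lambda_n$ is the exact order of $\E\|P_n-P_0\|$; see \cite{BK}.

Let $\mu_n$ be the posterior law of $Z:=\sqrt n(P-P_0)$ on $\ell^1$. For laws on $\ell^1$, $W_1$ is the Kantorovich distance, and $d_{BL}(\mu,\mu')$ is the supremum of $|\mu f-\mu'f|$ over $1$-Lipschitz functions bounded by one. Both distances are translation invariant, and $d_{BL}\le W_1$. The bridge $\G$ is centered Gaussian with covariances $\pi_y\ind_{y=z}-\pi_y\pi_z$. It belongs to $\ell^1$ almost surely if and only if \eqref{DDB} holds.

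Let $F$ run through an increasing sequence of finite sets with union $S$, and write $F^c=\X\setminus F$. Random variables $\xi_{n,F}$ are called \emph{negligible} if
\[
\lim_{F\uparrow S}\limsup_{n\to\infty}\PP(|\xi_{n,F}|>\eta)=0\quad\text{for every }\eta>0.
\]
A prediction rule is called \emph{tight} if $\sqrt n\|\hat P_n-P_0\|=O_\PP(1)$ and $\sqrt n\|\hat P_n-P_0\|_{F^c}$ is negligible. Under \eqref{DDB}, condition \eqref{E} implies tightness.

\section{Results}\label{results}
\subsection{A contraction theorem}
Our first theorem makes no assumption on $P_0$.

\begin{theo}\label{T1}
For every prior, every $P_0$ and every $n\ge1$,
\begin{equation}\label{main}
\E\int\|P-P_0\|\,d\Pi_n(P)\le C\Big(\E\|\hat P_n-P_0\|+\Lambda_n\Big).
\end{equation}
Moreover, let $\varepsilon_n\to0$ be such that $\varepsilon_n\ge\Lambda_n$ and $n\varepsilon_n$ is nondecreasing. Then the following are equivalent:
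\begin{itemize}
\item[(a)] $\lim_{M\to\infty}\limsup_n\E\,\Pi_n(\|P-P_0\|>M\varepsilon_n)=0$;
\item[(b)] $\|\hat P_n-P_0\|=O_\PP(\varepsilon_n)$;
\item[(c)] $\int\|P-P_0\|\,d\Pi_n(P)=O_\PP(\varepsilon_n)$.
\end{itemize}
\end{theo}

\noindent\textbf{Remark}: Statement (a) is the usual definition of contraction at rate $\varepsilon_n$. By Jensen's inequality, the left side of \eqref{main} is at least $\E\|\hat P_n-P_0\|$. So a posterior cannot hide a spread much larger than $\Lambda_n$ behind an accurate mean. For species sampling priors, consistency was studied through the prediction rule in \cite{JLL,DLP}. Theorem \ref{T1} gives rates, for all priors.

\subsection{A Bernstein--von Mises theorem}
Let $\mathcal L_n$ be the posterior law of $\sqrt n(P-P_n)$, and $\mathcal L$ the law of $\G$.

\begin{theo}\label{T2}
Assume \eqref{DDB}. For every prior, the following are equivalent:
\begin{itemize}
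\item[(a)] $d_{BL}(\mathcal L_n,\mathcal L)\to0$ in probability;
\item[(b)] $\sqrt n\|\hat P_n-P_n\|\to0$ in probability;
\item[(c)] $W_1(\mathcal L_n,\mathcal L)\to0$ in probability.
\end{itemize}
\end{theo}

We deduce it from a comparison of two priors, in which no limit needs to exist.

\begin{theo}\label{T3}
Assume \eqref{DDB}. Let $\Pi$ and $\Pi'$ be priors, and assume that the prediction rule of $\Pi'$ is tight. The following are equivalent:
\begin{itemize}
\item[(a)] $d_{BL}(\mu_n,\mu_n')\to0$ in probability;
\item[(b)] $\sqrt n\|\hat P_n-\hat P_n'\|\to0$ in probability;
\item[(c)] $W_1(\mu_n,\mu_n')\to0$ in probability.
\end{itemize}
\end{theo}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item Since $\hat P_n$ and $P_n$ have the same mass,
\begin{equation}\label{onesided}
n\|\hat P_n-P_n\|=2\sum_{y\in S}(N_y-n\hat p_y)_+ .
\end{equation}
To prove the Bernstein--von Mises theorem, one therefore needs only \emph{lower} bounds on the predictive probabilities of the values already observed.

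\item Fortini and Petrone \cite[\S2.4]{FP} derive Gaussian approximations of finite-dimensional posterior marginals from the prediction rule. Their statements, like the merging theorem of Blackwell and Dubins \cite{BD}, hold under the Bayesian law of the data. Theorems \ref{T2} and \ref{T3} hold at a fixed $P_0$. They concern convergence in probability, and we claim no almost sure version.

\item Discreteness of $P_0$ is essential. In \S\ref{species}, take $m$ weights uniformly distributed on the simplex, with $m-1$ Poisson of mean one, but let $P_0$ be atomless. Given the $n$ distinct observations, $j=m-n$ has masses proportional to $(n+j)!/(j!\,(2n+j-1)!)$, so its mean is at most one. Given $j$, the weights are Dirichlet, with parameter $2$ at each observation and $1$ at the $j$ other atoms. Hence $\|\hat P_n-P_n\|\le1/n$. Yet $n$ times the posterior variance of $P(A)$ tends to $P_0(A)(1-P_0(A))/2$, which is half the correct value.
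\end{enumerate}

\subsection{A Bayesian form of the Durst--Dudley--Borisov theorem}
When \eqref{DDB} fails there is no Gaussian limit in $\ell^1$. One may still ask whether \eqref{E} forces the posterior to resemble that of a Dirichlet process. The parameter measure of that process does not matter, since changing it moves the posterior by $O(1/n)$ in $W_1$.

\begin{theo}\label{T4}
Let $\Pi'$ be the Dirichlet process with parameter measure $P_0$. Then \eqref{DDB} holds if and only if $d_{BL}(\mu_n,\mu_n')\to0$ in probability for every prior $\Pi$ satisfying \eqref{E}.
\end{theo}

\section{Applications}\label{appl}
\subsection{A one-sided condition on the prior}
Let $(c_y)_{y\in S}$ be positive constants. We say that a prior satisfies (H) if the following holds for each $y\in S$. Almost surely $0<p_y<1$. Furthermore, there is a $\sigma$-field $\mathcal G_y$, for which the ratios $p_z/(1-p_y)$, $z\ne y$, are measurable, and given which $\log(p_y/(1-p_y))$ has a density $g$ such that
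\[
t\mapsto e^{c_yt}g(t)\quad\text{is nondecreasing on }\mathbb R.
\]
The $\sigma$-field may involve latent variables. No independence is required, and $g$ may jump upwards or vanish on a half-line.

\begin{coro}\label{C1}
Assume (H). If $\sum_{y\in S}\sqrt{(1+c_y)\pi_y}<\infty$, then statements (a)--(c) of Theorem \ref{T2} hold. If $c_y\le c$ for all $y\in S$, then $\E\int\|P-P_0\|\,d\Pi_n\le C(1+c)\Lambda_n$ for all $n$, whether or not \eqref{DDB} holds.
\end{coro}

\begin{coro}\label{C2}
Let $\Pi$ be the Pitman--Yor process on $\X$ with discount $\sigma\in[0,1)$, concentration $\theta>-\sigma$ and a possibly random base measure $\alpha$, such that $0<\alpha_y<1$ almost surely for every $y\in S$. Then (H) holds with $c_y=\theta_++\sigma/(1-\sigma)$. In particular the posterior contracts at rate $\Lambda_n$, and under \eqref{DDB} statements (a)--(c) of Theorem \ref{T2} hold.
\end{coro}

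No tail condition is imposed on $\alpha$. The case $\sigma=0$ with fixed $\alpha$ is the Dirichlet process, for which the Bernstein--von Mises theorem is known \cite[Chapter 12]{GV}. For $\sigma>0$, the analysis of \cite{FV} uses a description of the posterior that requires an atomless base measure.

\subsection{Gibbs-type priors}
Let $K_n$ be the number of distinct observations. A Gibbs-type prior of index $\sigma<1$ is a species sampling prior whose prediction rule gives mass
\[
(1-\tau_n)\,\frac{N_y-\sigma}{n-\sigma K_n}
\]
to each observed value $y$. The probability $\tau_n$ of a new value depends only on $(n,K_n)$; see \cite{DLP}.

\begin{coro}\label{C3}
Consider a Gibbs-type prior in the setting of \S\ref{species}. For $\varepsilon_n$ as in Theorem \ref{T1}, the posterior contracts at rate $\varepsilon_n$ if and only if $\tau_n=O_\PP(\varepsilon_n)$. Under \eqref{DDB}, statements (a)--(c) of Theorem \ref{T2} hold if and only if $\sqrt n\,\tau_n\to0$ in probability.
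\end{coro}

\section{Proofs}\label{proofs}
For $y\in S$ we write $u_y:=p_y/\pi_y$ and $\hat u_y:=\hat p_y/\pi_y$.

\subsection{Proof of Theorem \ref{T1}}
\subsubsection{Tilted families}
Let $J$ be a finite interval of integers. Probability measures $(\nu_j)_{j\in J}$ form a \emph{tilted family} for a random variable $R$ if $0<R<\infty$ almost surely under each of them, the means $r_j:=\nu_j(R)$ are finite, and $\nu_{j+1}=R\,\nu_j/r_j$ whenever $j,j+1\in J$. The $\nu_j$ are then equivalent, and $r_j$ is nondecreasing by the Cauchy--Schwarz inequality. Also
\begin{equation}\label{prod}
\nu_i(R^{j-i+1})=r_ir_{i+1}\cdots r_j\qquad(i\le j).
\end{equation}
Conditioning all the $\nu_j$ on one event of positive measure gives another tilted family.

\begin{lem}\label{L1}
For distinct $i,j\in J$,
\[
\nu_j|R-r_i|\le2|r_i-r_j|+\sqrt{r_i|r_i-r_j|/|i-j|}.
\]
\end{lem}
\begin{proof}
Put $x=R/r_i$, $v=|x-1|$, $\ell=i-j$ and $\kappa=|r_i-r_j|/r_i$. Since $\nu_i$ is proportional to $x^\ell\nu_j$, we have $\nu_j(x^\ell(x-1))=0$. The product $(x^\ell-1)(x-1)$ has constant sign, so $\nu_j(|x^\ell-1|\,v)=|\nu_j(x-1)|=\kappa$. The inequalities $|e^s-1|\ge|s|/(1+|s|)$ and $|\log x|\ge v/(1+v)$ give
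\[
|x^\ell-1|\ge\frac{|\ell|v}{1+v+|\ell|v}\ge\frac{v}{|\ell|^{-1}+2v}.
\]
By Cauchy--Schwarz, $\nu_j(v)^2\le\kappa\,(|\ell|^{-1}+2\nu_j(v))$. Hence $\nu_j(v)\le2\kappa+\sqrt{\kappa/|\ell|}$. Multiply by $r_i$.
\end{proof}

The next lemma bounds the spread of the $\nu_j$ by the error of their means. It is important that the set $H$ is arbitrary.

\begin{lem}\label{L2}
Let $0\le w_j\le\omega$, and let $H\subset J$ be such that $r_j\le3$ for $j\in H$. Then
\[
\sum_{j\in H}w_j\,\nu_j|R-1|\le11\sum_{j\in H}w_j|r_j-1|+16\,\omega .
\]
\end{lem}
\begin{proof}
Put $W=\sum_Hw_j$ and $D=\sum_Hw_j|r_j-1|$. If $W\le4\omega$, use $\nu_j|R-1|\le4$. Otherwise fix $j\in H$. The indices $i$ with $|i-j|<W/(8\omega)$ have total weight at most $W/4+\omega\le W/2$. So there is $i\in H$ with $|i-j|\ge W/(8\omega)$ and $|r_i-1|\le2D/W$. Lemma \ref{L1} and the inequality $\sqrt{st}\le s+t/4$ yield
\[
\nu_j|R-1|\le|r_i-1|+3|r_i-r_j|+\frac{6\omega}W\le3|r_j-1|+\frac{8D+6\omega}W .
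\]
Multiply by $w_j$ and sum over $H$.
\end{proof}

The third lemma goes the other way. It bounds the means from below, using only an event that has substantial probability under some of the $\nu_j$.

\begin{lem}\label{L3}
Let $0\le w_j\le\omega$ be unimodal in $j$, let $B$ be an event and let $0<\gamma<1$. Assume that $H:=\{j\in J:\nu_j(B)\ge\gamma\}$ is not empty, and put $r_j^B:=\nu_j(R\mid B)$. Then
\[
\sum_{j\in H}w_j(1-r_j)_+\le\omega\log(1/\gamma)+2\sum_{j\in J}w_j(1-r_j^B)_+ .
\]
\end{lem}
\begin{proof}
We have $w_j=\int_0^\omega\ind_{w_j>t}\,dt$, and the level sets of $w$ are intervals. So we may assume that $w$ is the indicator of an interval $J'$ and that $\omega=1$. If $r_j^B<1/2$, then $(1-r_j)_+\le2(1-r_j^B)$. The other indices that contribute to the left side lie in
\[
J'':=\{j\in J':\ r_j^B\ge1/2,\ r_j<1\}.
\]
This set is an interval, since both sequences of means are nondecreasing. If it meets $H$, put $j_0=\min(H\cap J'')$ and $j_1=\max J''$. Formula \eqref{prod}, applied to both tilted families, gives $\prod_{j=j_0}^{j_1}r_j\ge\gamma\prod_{j=j_0}^{j_1}r_j^B$. Hence
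\[
\sum_{j=j_0}^{j_1}(1-r_j)\le\sum_{j=j_0}^{j_1}\log\frac1{r_j}\le\log\frac1\gamma+2\sum_{j=j_0}^{j_1}(1-r_j^B)_+,
\]
because $\log(1/x)\le2(1-x)_+$ for $x\ge1/2$. The two groups of indices are disjoint, so the bounds add up to the claim.
\end{proof}

\subsubsection{Exchanging two symbols}\label{exchange}
Fix distinct $y,z\in S$, and condition on $s=N_y+N_z$ and on all the other counts. Then $N_y$ is binomial with parameters $s$ and $\vartheta=\pi_y/(\pi_y+\pi_z)$. Denote its masses by $w_j$ and their maximum by $\omega$. Let $\bk(j)$ be the count vector corresponding to $N_y=j$. For $j\in J:=\{1,\ldots,s-1\}$ define
\begin{equation}\label{line}
\nu_j:=\Pi_{\bk(j)+e_z}=\frac{u_z}{\hat u_z(\bk(j))}\,\Pi_{\bk(j)},\qquad R:=\frac{u_y}{u_z}.
\end{equation}
Since $\bk(j+1)+e_z=\bk(j)+e_y$, property \eqref{U} shows that this is a tilted family, with
\[
r_j=\hat u_y(\bk(j))/\hat u_z(\bk(j)).
\]
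All these means involve the prediction rule at the same sample size $n$. We shall also use
\begin{equation}\label{omega}
\PP(N_yN_z=0)\le d_y+d_z,\qquad \E\,\omega\le C(d_y+d_z).
\end{equation}
The first bound follows from $e^{-x}\le1\wedge x^{-1/2}$. For the second, combine $\omega\le1$, the standard estimate $\omega\le C((s+1)\vartheta(1-\vartheta))^{-1/2}$, Jensen's inequality and $\E(s+1)^{-1}\le(n(\pi_y+\pi_z))^{-1}$.

\begin{lem}\label{L4}
For every event $G$ determined by $N$ and every $I\subset\X$,
\begin{align*}
\E\big[\ind_G\,\Pi_n\|P-P_0\|_I\big]\le{}&C\Big(\E\big[\ind_G\|\hat P_n-P_0\|_I\big]+\Lambda_n(I)\Big)\\
&+C\,P_0(I)\Big(\E\big[\ind_G\|\hat P_n-P_0\|\big]+\Lambda_n\Big).
\end{align*}
\end{lem}
\begin{proof}
Fix distinct $y,z\in S$ and put $\Delta=|\hat u_y-1|+|\hat u_z-1|$. We first show that
\begin{equation}\label{pair}
\E\big[\ind_G\,\Pi_n|u_y-u_z|\big]\le C\big(\E[\ind_G\Delta]+d_y+d_z\big).
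\end{equation}
We always have $\Pi_n|u_y-u_z|\le\hat u_y+\hat u_z\le2+\Delta$. With \eqref{omega}, this handles the part of $G$ where $\Delta>1/2$ or $N_yN_z=0$. For the rest, condition as above, and let $H$ be the set of $j\in J$ for which $G$ occurs and $\Delta\le1/2$ at $\bk(j)$. For $j\in H$,
\[
r_j\le3,\qquad|r_j-1|\le2\Delta,\qquad\Pi_{\bk(j)}|u_y-u_z|=\hat u_z\,\nu_j|R-1|\le\tfrac32\,\nu_j|R-1|.
\]
Apply Lemma \ref{L2}, take expectations and use \eqref{omega}. This proves \eqref{pair}.

Since $\sum_{z\in S}\pi_zu_z=1-P(S^c)$, we have for $y\in S$
\[
|p_y-\pi_y|\le\pi_y\sum_{z\in S}\pi_z|u_y-u_z|+\pi_yP(S^c).
\]
Here $\Pi_n(P(S^c))\le\|\hat P_n-P_0\|$. For $y\notin S$ we simply have $\Pi_n|p_y-\pi_y|=|\hat p_y-\pi_y|$. Sum over $y\in I$ and insert \eqref{pair}.
\end{proof}

From now on we fix a symbol $a\in S$.

\begin{lem}\label{L5}
Let $B$ be a nonrandom, nonempty Borel set of laws on which $u_a\ge1/2$, and let $G:=\{\Pi_n(B)\ge1/2\}$. For $I\subset\X$ put
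\[
\rho:=\sup_{P\in B}\big(\|P-P_0\|_I+P_0(I)|u_a-1|\big).
\]
Then on $G$ we have $\sum_{y\in I}(\pi_y-\hat p_y)_+\le T+P_0(I)(1-\hat u_a)_+$, where $T\ge0$ satisfies
\[
\E[\ind_GT]\le4\rho+C_a\big(\Lambda_n(I)+P_0(I)d_a\big)
\]
and $C_a$ depends only on $\pi_a$.
\end{lem}
\begin{proof}
On $G$ we have $\hat u_a\ge1/4$. Take $T=\sum_{y\in I\cap S}\pi_y(1-\hat u_y/\hat u_a)_+$. The first assertion follows from $(1-st)_+\le(1-s)_++(1-t)_+$ for $s,t\ge0$.

Fix $y\in S\setminus\{a\}$ and use \eqref{line} with $z=a$. If $G$ occurs at $\bk(j)$, then $\nu_j(B)\ge1/(4\hat u_a)\ge\pi_a/4$. If there is such a $j$, then for every $i\in J$ the set $B$ has positive $\Pi_{\bk(i)}$-measure, and
\[
(1-r_i^B)_+=\Big(1-\frac{\Pi_{\bk(i)}(u_y\mid B)}{\Pi_{\bk(i)}(u_a\mid B)}\Big)_+\le2\,\Pi_{\bk(i)}\big(|u_y-u_a|\;\big|\;B\big).
\]
Binomial masses are unimodal. So Lemma \ref{L3}, with $\gamma=\pi_a/4$, and \eqref{omega} give
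\[
\E\big[\ind_G(1-\hat u_y/\hat u_a)_+\big]\le4\,\E\,\Pi_n\big(|u_y-u_a|\;\big|\;B\big)+C_a(d_y+d_a),
\]
where the conditional expectation is taken to be zero when $\Pi_n(B)=0$. Multiply by $\pi_y$ and sum, noting that $\sum_{y\in I\cap S}\pi_y|u_y-u_a|\le\rho$ on $B$.
\end{proof}

\subsubsection{Conclusion}
We need a contiguity property of multinomial laws, which is proved in the Appendix.

\begin{lem}\label{L6}
Let $F\subset S$ be finite, let $\ell_n\in\Z^F$ be nonrandom with entries $O(\sqrt n)$, and put $n'=n+\sum_{y\in F}\ell_{n,y}$. If $A_n$ are sets of count vectors with $\PP(N^{n'}\in A_n)\to0$, then $\PP(N^n+\ell_n\in A_n)\to0$.
\end{lem}

In particular, a statistic that is $o_\PP(1)$ or $O_\PP(1)$ at $N^{n'}$ remains so at $N^n+\ell_n$.

Inequality \eqref{main} is Lemma \ref{L4} with $I=\X$ and $G$ the sure event. Taking instead $G=\{\|\hat P_n-P_0\|\le M\varepsilon_n\}$ shows that (b) implies (c). By Markov's inequality, (c) implies (a).

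Assume (a), and let $M_n\to\infty$ with $M_n\varepsilon_n\to0$. Put $\ell=\lfloor\sqrt n\rfloor$ and $\bk=N^n-\ell e_a$. For large $n$ we have $\varepsilon_{n-\ell}\le2\varepsilon_n$. By Lemma \ref{L6}, with probability tending to one, $k_a\ge1$ and $\Pi_\bk(\|P-P_0\|\le2M_n\varepsilon_n)\ge1/2$. The measures $\Pi_{\bk+ie_a}$, $0\le i\le\ell$, then form a tilted family for $u_a$. By \eqref{prod} and monotonicity of the means,
\[
\hat u_a(N^n)^\ell\ge\Pi_\bk(u_a^\ell)\ge\tfrac12\big(1-2M_n\varepsilon_n/\pi_a\big)^\ell .
\]
Since $\varepsilon_n\ge\pi_ad_a\ge\pi_an^{-1/2}$, this gives $(1-\hat u_a)_+=O_\PP(M_n\varepsilon_n)$. Now apply Lemma \ref{L5} with $I=\X$ and $B=\{\|P-P_0\|\le M_n\varepsilon_n\}$, for which $\PP(G)\to1$. We obtain
\[
\|\hat P_n-P_0\|=2\sum_y(\pi_y-\hat p_y)_+=O_\PP(M_n\varepsilon_n).
\]
As $M_n$ may grow arbitrarily slowly, (b) follows.\qed

\subsection{Proof of Theorem \ref{T3}}
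\subsubsection{Two preliminary results}
\begin{lem}\label{L7}
Assume \eqref{DDB}. If the prediction rule is tight, then $\mu_n\|Z\|=O_\PP(1)$ and $\mu_n\|Z\|_{F^c}$ is negligible.
\end{lem}
\begin{proof}
Put $A=\sum_y\sqrt{\pi_y}$. The first claim is Theorem \ref{T1} with $\varepsilon_n=An^{-1/2}$. Let $\eta>0$. For large $M$ and $F$, the event
\[
G=\big\{\sqrt n\|\hat P_n-P_0\|\le M,\ \sqrt n\|\hat P_n-P_0\|_{F^c}\le\eta^2\big\}
\]
satisfies $\liminf_n\PP(G)\ge1-\eta$. By Lemma \ref{L4},
\[
\E\big[\ind_G\,\mu_n\|Z\|_{F^c}\big]\le C\Big(\eta^2+\sum_{y\notin F}\sqrt{\pi_y}+P_0(F^c)(M+A)\Big).
\]
This is at most $2C\eta^2$ for large $F$. Hence $\limsup_n\PP(\mu_n\|Z\|_{F^c}>\eta)\le(1+2C)\eta$, and $\eta$ is arbitrary.
\end{proof}

Let $\mu_n^F$ be the posterior law of $(Z_y)_{y\in F}$. As in \cite{CR}, we study it through its Laplace transform, which here can be read from the prediction rule.

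\begin{lem}\label{L8}
Let $F\subset S$ be finite, and assume that $\sqrt n(\hat p_y-\pi_y)=O_\PP(1)$ for $y\in F$. Then $\mu_n(Z_y^2)=O_\PP(1)$ for $y\in F$. If also $\sqrt n(\hat p_y-\hat p_y')=o_\PP(1)$ for $y\in F$, then $W_1(\mu_n^F,\mu_n'^F)\to0$ in probability.
\end{lem}
\begin{proof}
We work on the event $\{N_y\ge n\pi_y/2\text{ for all }y\in F\}$, whose probability tends to one. For $t\in\mathbb R^F$ put $\ell_y=\lfloor t_y\pi_y\sqrt n\rfloor$ and
\[
L_n(t):=\Pi_n\Big(\prod_{y\in F}u_y^{\ell_y}\Big)=\Pi_n\big(e^{\langle t_n,V\rangle}\big),\qquad V_y:=\pi_y\sqrt n\log u_y,
\]
where $t_{n,y}=\ell_y/(\pi_y\sqrt n)\to t_y$. Move from $N$ to $N+\ell$, changing one coordinate after another. For large $n$, property \eqref{U} expresses $\log L_n(t)$ as a sum of one term per coordinate. If the move in coordinate $y$ starts at $\bk$, its term is
\[
\sum_{i=0}^{\ell_y-1}g(i)\ \text{ if }\ell_y\ge0,\qquad-\sum_{i=\ell_y}^{-1}g(i)\ \text{ if }\ell_y<0,\qquad\text{where }g(i):=\log\hat u_y(\bk+ie_y).
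\]
The function $g$ is nondecreasing. By Lemma \ref{L6}, $\sqrt n\,g(i_n)=O_\PP(1)$ for every nonrandom $i_n=O(\sqrt n)$. Using this at the two ends of the range gives
\begin{equation}\label{Lbound}
\log L_n(t)=O_\PP(1).
\end{equation}
Now $Z_y=\pi_y\sqrt n\,(e^{V_y/(\pi_y\sqrt n)}-1)$, so $|Z_y|\le e^{|V_y|}$ once $\pi_y\sqrt n\ge1$. Hence $\mu_n(Z_y^2)\le L_n(3e_y)+L_n(-3e_y)$ for large $n$. This proves the first claim.

Under the additional assumption, \eqref{Lbound} also holds for $L_n'$, and Lemma \ref{L6} gives $\sqrt n\,(g-g')(i_n)=o_\PP(1)$, where $g'$ is the function attached to $\Pi'$. Cut the range of $i$ into at most $m$ blocks of length at most $\lceil|\ell_y|/m\rceil$, and replace $g$ on each block by its value at the first point. By monotonicity, this changes the sum by at most $\lceil|\ell_y|/m\rceil(\max g-\min g)$. The same holds for $g'$. For fixed $m$ the two modified sums differ by $o_\PP(1)$. Letting $n\to\infty$ and then $m\to\infty$ gives $\log L_n(t)-\log L_n'(t)=o_\PP(1)$. With \eqref{Lbound}, we get $L_n(t)-L_n'(t)=o_\PP(1)$.

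Let $\eta>0$ and enumerate $\mathbb Q^F$ as $t^1,t^2,\ldots$ There are constants $M_j$ and a sequence $j_n\to\infty$ such that the event
\[
\Omega_n:=\big\{L_n(t^j)+L_n'(t^j)\le M_j\text{ and }|L_n(t^j)-L_n'(t^j)|\le1/j_n\text{ for all }j\le j_n\big\}
\]
has probability at least $1-\eta$ for large $n$. Choose any count vector in $\Omega_n$ for each large $n$. Along this deterministic sequence, every exponential moment of $\sum_{y\in F}|V_y|$ is eventually bounded under both posteriors. So every subsequence has a further subsequence along which the two laws of $V$ converge weakly, together with their Laplace transforms. The two limits have finite Laplace transforms that agree on $\mathbb Q^F$, so they are equal. The map from $V$ to $(Z_y)_{y\in F}$ tends to the identity locally uniformly, and the $Z_y$ have bounded second moments. Thus $\mu_n^F$ and $\mu_n'^F$ converge in $W_1$ to the same limit along this subsequence. It follows that $\sup_{\Omega_n}W_1(\mu_n^F,\mu_n'^F)\to0$.
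\end{proof}

\subsubsection{The equivalences}
Clearly (c) implies (a). Assume (b). Then both prediction rules are tight, and
\begin{equation}\label{split}
W_1(\mu_n,\mu_n')\le W_1(\mu_n^F,\mu_n'^F)+\mu_n\|Z\|_{F^c}+\mu_n'\|Z\|_{F^c}.
\end{equation}
Lemmas \ref{L7} and \ref{L8} give (c).

It remains to show that (a) implies (b). For $M,\eta>0$ and $F$, let
\[
B:=\{P:\ \|Z\|\le M,\ \|Z\|_{F^c}\le\eta\}.
\]
The indicator of its complement is at most $1\wedge(\|Z\|/M+\|Z\|_{F^c}/\eta)$, a bounded Lipschitz function of $Z$. So (a) gives
\begin{equation}\label{ball}
\Pi_n(B^c)\le\mu_n'\|Z\|/M+\mu_n'\|Z\|_{F^c}/\eta+o_\PP(1).
\end{equation}
In the same way $\Pi_n(\|Z\|>M)\le\mu_n'\|Z\|/M+o_\PP(1)$. By Lemma \ref{L7} applied to $\Pi'$, the posterior $\Pi_n$ therefore contracts at rate $n^{-1/2}$. Theorem \ref{T1} gives
\begin{equation}\label{rootn}
\sqrt n\|\hat P_n-P_0\|=O_\PP(1).
\end{equation}
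By Lemma \ref{L8}, $(\mu_n+\mu_n')(Z_y^2)=O_\PP(1)$ for $y\in S$. Truncating $Z_y$ at level $K\ge1$ shows that
\[
|\mu_nZ_y-\mu_n'Z_y|\le K\,d_{BL}(\mu_n,\mu_n')+(\mu_n+\mu_n')(Z_y^2)/K.
\]
Hence
\begin{equation}\label{coord}
\sqrt n(\hat p_y-\hat p_y')=o_\PP(1)\qquad(y\in S).
\end{equation}

Next we control the tail of $\hat P_n$. Fix $\eta>0$. By \eqref{ball} and Lemma \ref{L7}, there is $M$ such that, for all large $F$, the event $G=\{\Pi_n(B)\ge1/2\}$ satisfies $\liminf_n\PP(G)\ge1-\eta$. For large $n$ we may apply Lemma \ref{L5} with $I=F^c$, and we obtain
\[
\sqrt n\,\E[\ind_GT]\le4\eta+\frac{4M}{\pi_a}P_0(F^c)+C_a\Big(\sum_{y\notin F}\sqrt{\pi_y}+\frac{P_0(F^c)}{\sqrt{\pi_a}}\Big).
\]
This is at most $5\eta$ for large $F$. Also $\sqrt n\,P_0(F^c)(1-\hat u_a)_+$ is negligible, by \eqref{rootn}. Since $\eta$ is arbitrary, Markov's inequality shows that $\sqrt n\sum_{y\notin F}(\pi_y-\hat p_y)_+$ is negligible. Now
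\[
\|\hat P_n-P_0\|_{F^c}=2\sum_{y\notin F}(\pi_y-\hat p_y)_++(\hat P_n'-P_0)(F^c)+(\hat P_n'-\hat P_n)(F).
\]
After multiplication by $\sqrt n$, the last two terms are negligible, by tightness of $\hat P_n'$ and by \eqref{coord}. So the rule $\hat P_n$ is tight. Tightness of both rules and \eqref{coord} give (b).\qed

\subsection{Proof of Theorem \ref{T2}}
Let $\Pi'$ be the Dirichlet process with parameter measure $P_0$. Its posterior is the Dirichlet process with parameter $N+P_0$. Hence $\|\hat P_n'-P_n\|\le2/n$, and its prediction rule is tight.

For finite $F$, the central limit theorem for Dirichlet vectors shows that the $F$-marginal of $\mathcal L_n'$ converges weakly to that of $\mathcal L$, almost surely. Second moments are bounded, so the convergence holds in $W_1$. The remainder satisfies
\[
\Pi_n'\|\sqrt n(P-P_n)\|_{F^c}\le\mu_n'\|Z\|_{F^c}+\sqrt n\|P_n-P_0\|_{F^c},
\]
which is negligible by Lemma \ref{L7} and \eqref{DDB}. The mean of $\|\G\|_{F^c}$ is at most $\sum_{y\notin F}\sqrt{\pi_y}$. As in \eqref{split}, we conclude that $W_1(\mathcal L_n',\mathcal L)\to0$ in probability.

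By translation invariance, the distances between $\mathcal L_n$ and $\mathcal L_n'$ equal those between $\mu_n$ and $\mu_n'$. Each statement of Theorem \ref{T2} is therefore equivalent to the corresponding statement of Theorem \ref{T3}.\qed

\subsection{Proof of Theorem \ref{T4}}
Under \eqref{DDB} the claim follows from Theorem \ref{T3}. Assume now that \eqref{DDB} fails. We shall round many coordinates of a Dirichlet process to a grid. Rounding moves a posterior to first order in the mesh, but moves its mean only to second order. Each rounded prior will be refuted by a rare symbol before the data resolve its grid; this device comes from Freedman \cite{F63}.

Put $q(t)=e^t/(1+e^t)$. For $\kappa,\lambda>0$, let $\phi_{\kappa,\lambda}$ be the probability density on $\mathbb R$ proportional to $q^\kappa(1-q)^\lambda$. It is the density of the logit of a Beta$(\kappa,\lambda)$ variable. The following estimate is proved in the Appendix.

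\begin{lem}\label{L9}
Let $h>0$ with $h^2\kappa\le1/4$, and write $\phi=\phi_{\kappa,\lambda}$. Then $h\sum_{j\in\Z}\phi(x+jh)\in[1/2,3/2]$ for every $x$, and
\[
\Big|\kappa-(\kappa+\lambda)\frac{\sum_jq(jh)\phi(jh)}{\sum_j\phi(jh)}\Big|\le Ch^2(1+\kappa^{3/2}).
\]
\end{lem}

\subsubsection{Construction of the prior}
Label $S$ by $1,2,\ldots$ so that $\pi_1\ge\pi_2\ge\cdots$. Then $\sum_i\sqrt{\pi_{2i}}=\infty$. For $m\ge1$, choose $i_m$ such that $A_m:=\sum_{i\le i_m}\sqrt{\pi_{2i}}\ge8^m$, and put $\eta_m:=m/A_m$. Next choose an increasing sequence of symbols $z_m>2i_m$, and put $n_m:=\lceil1/\pi_{z_m}\rceil$. Taking each $z_m$ large enough in turn, we can arrange that:
\begin{itemize}
\item[(i)] $\sum_{i\le i_m}(n_m\pi_{2i})^{-1}\le8^{-m}$;
\item[(ii)] with probability at least $1-1/m$, the first $n_m$ observations include $z_1,\ldots,z_{m-1}$, and $\Pi'_{n_m}(p_y\ge\pi_y/2\text{ for all }y\le2i_m)\ge0.9$.
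\end{itemize}
Put $h_{m,i}:=\eta_m(n_m\pi_{2i})^{-1/2}$, so that $\sum_{i\le i_m}h_{m,i}^2\le8^{-m}$.

Consider the Dirichlet process with parameters $(\pi_y)_{y\ne z_m}$, which gives no mass to $z_m$. Under it, the variables $t_i=\log(p_{2i}/p_{2i-1})$, $i\le i_m$, are independent with densities $\phi_{\pi_{2i},\pi_{2i-1}}$. They are also independent of the vector obtained from $P$ by merging each of these pairs. Define $\Pi^m$ by replacing the law of each $t_i$ with the law on $h_{m,i}\Z$ whose masses are proportional to that density.

The likelihood factorizes in the same variables. So, as long as $z_m$ has not been observed, the posterior of $\Pi^m$ has the same form, with $\pi_y$ replaced by $N_y+\pi_y$.

Let $Y_m\in[0,1]$ be the marginal likelihood of $X_1,\ldots,X_{n_m}$ under $\Pi^m$. It is positive exactly when $z_m$ is absent from this sample. Choose $v_m>0$ recursively so that
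\[
v_{m+1}\le v_m/2,\qquad\PP(0<v_mY_m<2v_{m+1})\le1/m.
\]
Let $\Pi$ be proportional to $\sum_mv_m\Pi^m$. Every finite sample misses some $z_m$, so $\Pi$ is a prior.

\subsubsection{Verification of \eqref{E}}
Let $\Omega_m$ be the event that the first $mn_m$ observations contain $z_m$ and contain each symbol $2i$, $i\le i_m$, at most $2mn_m\pi_{2i}$ times. By (i) and Chebyshev's inequality, $\PP(\Omega_m^c)\le e^{-m}+8^{-m}$.

Suppose that $\Omega_m$ occurs and that $z_m$ is absent from the first $n$ observations. Then $n<mn_m$, so
\begin{equation}\label{mesh}
h_{m,i}^2N_{2i}\le2m\eta_m^2\le\tfrac1{32},\qquad h_{m,i}^2(N_{2i}+\pi_{2i})\le\tfrac14 .
\end{equation}
Apply Lemma \ref{L9} with $\kappa=N_{2i}+\pi_{2i}$ and $\lambda=N_{2i-1}+\pi_{2i-1}$. The posterior mean $\hat P_n^m$ of $\Pi^m$ then satisfies
\[
n\|\hat P_n^m-P_n\|\le2+C\sum_{i\le i_m}h_{m,i}^2\big(1+N_{2i}^{3/2}\big)\le C+Cm\eta_m^2\sum_{i\le i_m}\sqrt{N_{2i}}.
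\]
The rule $\hat P_n$ is an average of the $\hat P_n^m$ over those $m$ for which $z_m$ is absent. Fix $m_0$. On $\bigcap_{m\ge m_0}\Omega_m$, once $z_1,\ldots,z_{m_0-1}$ have been observed, we get
\[
\sqrt n\|\hat P_n-P_n\|\le\frac C{\sqrt n}+C\sum_{m\ge m_0}m\eta_m^2\sum_{i\le i_m}\sqrt{N_{2i}/n}.
\]
The expectation of the double sum is at most $\sum_{m\ge m_0}m\eta_m^2A_m\le\sum_{m\ge m_0}m^38^{-m}$. Letting $n\to\infty$ and then $m_0\to\infty$ proves \eqref{E}.

\subsubsection{Failure of merging}
Take $n=n_m$. The symbol $z_m$ is absent with probability tending to $e^{-1}$. So, with probability at least $e^{-1}-o(1)$, the following all hold: $z_m$ is absent, $\Omega_m$ and the event in (ii) occur, and $v_mY_m\ge2v_{m+1}\ge\sum_{j>m}v_j$. We work on this event. The components $\Pi^j$ with $j<m$ have been refuted, so $\Pi^m$ has posterior weight at least $1/2$.

The function
\[
D(P):=\sum_{i\le i_m}\ \inf_{t\in h_{m,i}\Z}\big|(1-q(t))p_{2i}-q(t)p_{2i-1}\big|
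\]
is $1$-Lipschitz on $\ell^1$ and vanishes $\Pi^m$-almost surely. Hence $\Pi_n(1\wedge\sqrt nD)\le1/2$.

We now bound $D$ from below under $\Pi_n'$. Its $i$th term is $p_{2i-1}+p_{2i}$ times the distance from $q(t_i)$ to $q(h_{m,i}\Z)$. Let $\xi_i$ be the distance from $t_i/h_{m,i}$ to $\Z$. The derivative of $q$ is $q(1-q)$, whose logarithm is $1$-Lipschitz, and $h_{m,i}\le1$. So, when $p_y\ge\pi_y/2$ for all $y\le2i_m$, the $i$th term is at least
\[
e^{-1}\frac{p_{2i-1}p_{2i}}{p_{2i-1}+p_{2i}}\,h_{m,i}\xi_i\ge\frac{\pi_{2i}}{12}\,h_{m,i}\xi_i=\frac{\eta_m\sqrt{\pi_{2i}}}{12\sqrt n}\,\xi_i .
\]
By \eqref{mesh} and Lemma \ref{L9}, the density of $t_i/h_{m,i}$ modulo one under $\Pi_n'$ is at most $3/2$. Thus $\Pi_n'(\xi_i\le1/60)\le1/20$. By Markov's inequality, with $\Pi_n'$-probability at least $0.9$, the indices with $\xi_i>1/60$ account for at least half of $A_m$. Together with (ii), this gives
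\[
\Pi_n'\big(\sqrt nD\ge\eta_mA_m/1440\big)\ge0.8 .
\]
Since $\eta_mA_m=m$, we have $\Pi_n'(1\wedge\sqrt nD)\ge0.8$ for $m\ge1440$. The function $1\wedge\sqrt nD$ is $1$-Lipschitz in $Z$. Therefore
\[
\liminf_{m\to\infty}\PP\big(d_{BL}(\mu_{n_m},\mu_{n_m}')\ge0.3\big)\ge e^{-1},
\]
which completes the proof.\qed

\subsection{Proof of Corollary \ref{C1}}
Fix $y\in S$, and write $p=p_y$, $k=N_y$ and $c=c_y$. The likelihood is $p^k(1-p)^{n-k}$ times a $\mathcal G_y$-measurable factor. Given $\mathcal G_y$, the posterior density of $t=\log(p/(1-p))$ is thus proportional to
\[
p^{k-c}(1-p)^{n-k+c}\,e^{ct}g(t).
\]
If $k>c$, the conditional law of $p$ is Beta$(k-c,n-k+c)$ reweighted by a nondecreasing function, so its mean is at least $(k-c)/n$. In all cases $(N_y-n\hat p_y)_+\le c_y\wedge N_y$. By \eqref{onesided},
\begin{equation}\label{discount}
\sqrt n\,\E\|\hat P_n-P_n\|\le2\sum_{y\in S}\min\big(c_y/\sqrt n,\ \sqrt n\,\pi_y\big).
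\end{equation}
Each term of the sum tends to zero and is at most $\sqrt{c_y\pi_y}$. Dominated convergence gives \eqref{E}, and Theorem \ref{T2} applies. If all the $c_y$ are at most $c$, then \eqref{discount} gives $\E\|\hat P_n-P_n\|\le2(1+c)\Lambda_n$, and we apply \eqref{main}.\qed

\subsection{Proof of Corollary \ref{C2}}
Including $\alpha$ in $\mathcal G_y$, we may treat it as fixed. If $\sigma=0$, then $p_y$ is Beta$(\theta\alpha_y,\theta(1-\alpha_y))$ and independent of the ratios. The density of its logit is proportional to $e^{\theta\alpha_yt}(1+e^t)^{-\theta}$, so (H) holds with $c_y=\theta$.

Let $\sigma>0$, and let $W_z$ be independent with Laplace transforms $\exp(-\alpha_zs^\sigma)$. The prior is the law of $W/\sum_zW_z$ after a change of measure proportional to $(\sum_zW_z)^{-\theta}$; see \cite{PY}. Take $\mathcal G_y$ generated by the $W_z$, $z\ne y$. The conditional density of the logit of $p_y$ is then proportional to $(1+e^t)^{-\theta}$ times a translate of the density $f$ of $\log W_y$.

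By Kanter's representation \cite{Ka}, $W_y$ has the law of $\mathcal E^{-1/b}$ times an independent positive variable, where $\mathcal E$ is standard exponential and $b=\sigma/(1-\sigma)$. So $f$ is a mixture of translates of $b\exp(-bt-e^{-bt})$, and $e^{bt}f(t)$ is nondecreasing. The function $e^{\theta_+t}(1+e^t)^{-\theta}$ is also nondecreasing. This proves (H), and Corollary \ref{C1} gives the rest.\qed

\subsection{Proof of Corollary \ref{C3}}
Let $Q_n$ give mass $(N_y-\sigma)/(n-\sigma K_n)$ to each observed value, and let $U_n$ be uniform on these values. Then $P_n-Q_n=(\sigma K_n/n)(U_n-Q_n)$ and $\|\hat P_n-Q_n\|=2\tau_n$. Hence
\[
\big|\,\|\hat P_n-P_n\|-2\tau_n\big|\le2|\sigma|K_n/n .
\]
Now $\E K_n\le\sum_y1\wedge n\pi_y\le n\Lambda_n$. Under \eqref{DDB} the middle sum is $o(\sqrt n)$, as in \eqref{discount}. The claims follow from Theorems \ref{T1} and \ref{T2}.\qed

\section{Appendix: two minor proofs}
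\begin{proof}[Proof of Lemma \ref{L6}]
Fix $M$, and let $\bk$ be a count vector of total $n$ with $|k_y-n\pi_y|\le M\sqrt n$ for $y\in F$. For large $n$,
\[
\frac{\PP(N^n=\bk)}{\PP(N^{n'}=\bk+\ell_n)}=\frac{n!\,n^{n'-n}}{n'!}\prod_{y\in F}\frac{(k_y+\ell_{n,y})!}{k_y!\,(n\pi_y)^{\ell_{n,y}}}.
\]
This is a product of $O(\sqrt n)$ factors, each equal to $1+O(n^{-1/2})$ uniformly in such $\bk$. It is therefore bounded by a constant $K_M$ independent of $n$ and $\bk$. By Chebyshev's inequality,
\[
\PP(N^n+\ell_n\in A_n)\le M^{-2}+K_M\,\PP(N^{n'}\in A_n).
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L9}]
Here primes denote derivatives, and $\langle f\rangle:=\int f\phi$. Put $\psi=\phi'/\phi=\kappa-(\kappa+\lambda)q$. Then
\[
0\le-\psi'=(\kappa+\lambda)q(1-q)\le\kappa-\psi,\qquad|\psi''|\le|\psi'|.
\]
Integration by parts gives $\langle\psi\rangle=0$, $\langle\psi^2\rangle=-\langle\psi'\rangle\le\kappa$ and
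\[
\langle\psi^4\rangle=-3\langle\psi^2\psi'\rangle\le3\kappa^2+3\sqrt{\kappa\langle\psi^4\rangle}.
\]
Hence $\langle\psi^4\rangle\le C(\kappa+\kappa^2)$. Since $\phi'''=(\psi^3+3\psi\psi'+\psi'')\phi$, we obtain
\[
\int|\phi'|\le\sqrt\kappa,\qquad\int|\phi'''|\le C(1+\kappa^{3/2}).
\]
For a smooth $f$ with integrable $f$, $f'$ and $f''$, the rectangle and trapezoidal rules bound $|h\sum_jf(x+jh)-\int f|$ by $h\int|f'|$ and by $h^2\int|f''|$ respectively. The first bound, with $f=\phi$, gives the first claim. The quantity in the second claim equals $|\sum_j\phi'(jh)|/\sum_j\phi(jh)$. It is controlled by the first claim and by the second bound with $f=\phi'$, whose integral is zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDLP} L.~P. Barnes, A. Dytso, J. Liu and H.~V. Poor. $L^1$ estimation: on the optimality of linear estimators. arXiv:2309.09129.
\bibitem{BK} D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statist. Probab. Lett.} 83, 2013.
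\bibitem{BD} D. Blackwell and L. Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33, 1962.
\bibitem{BG} S. Boucheron and E. Gassiat. A Bernstein--von Mises theorem for discrete probability distributions. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{CN} I. Castillo and R. Nickl. Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 41, 2013.
\bibitem{CR} I. Castillo and J. Rousseau. A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2015.
\bibitem{DLP} P. De Blasi, A. Lijoi and I. Pr\"unster. An asymptotic analysis of a class of discrete nonparametric priors. \emph{Statist. Sinica} 23, 2013.
\bibitem{DY} P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 1979.
\bibitem{Du} R.~M. Dudley. \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.
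\bibitem{Ef} B. Efron. Frequentist accuracy of Bayesian estimates. \emph{J. R. Stat. Soc. Ser. B} 77, 2015.
\bibitem{FP} S. Fortini and S. Petrone. Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126.
\bibitem{FV} S.~E.~M.~P. Franssen and A.~W. van der Vaart. Bernstein--von Mises theorem for the Pitman--Yor process of nonnegative type. arXiv:2102.06059.
\bibitem{F63} D.~A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem{F65} D.~A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{GV} S. Ghosal and A.~W. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem{JLL} G.~H. Jang, J. Lee and S. Lee. Posterior consistency of species sampling priors. \emph{Statist. Sinica} 20, 2010.
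\bibitem{Ka} M. Kanter. Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 1975.
\bibitem{Pi} J. Pitman. Some developments of the Blackwell--MacQueen urn scheme. In \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser. 30, 1996.
\bibitem{PY} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 1997.
\bibitem{Rob} H. Robbins. An empirical Bayes approach to statistics. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. I, 1956.
\bibitem{Rosa} P. Rosa. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\bibitem{Va} D. Varron. On the bracketing entropy condition and generalized empirical measures. arXiv:1609.07942.
\end{thebibliography}
\end{document}
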